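# The barrier parameter needed for approximate convergence of regularized central paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Cuesta studied the convergence of the central path of a linear program when a quadratic term is added to the logarithmic barrier. We consider the same question on an arbitrary convex body in $\mathbb R^n$, where the self-concordant barrier may be chosen freely but must serve all problem data. For every body and every $0<\varepsilon\le1$ we construct a barrier of parameter at most $n^3(5/\varepsilon)^{2n-2}$ with the following property. For any convex objective, strictly feasible linear equations and convex quadratic regularization, all slacks at any two limit points of the primal path agree within a factor $e^\varepsilon$. The exponent $2n-2$ is optimal, already for a box with smooth convex objectives and diagonal regularizations. For linear objectives, with linear terms allowed in the regularization, we give a body in each dimension $n\ge3$ that requires parameter at least $(8\varepsilon)^{-(n-2)}/(3n)$ for all $\varepsilon\le1/8$.

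*Key words:* interior-point methods, central path, self-concordant barriers, regularization, barrier parameter

## 1. Introduction

Consider the convex optimization problem

$$\min\ f(x)\quad\text{s. to}\quad Ax=b,\quad x\in K. \tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex, $n\ge2$, and $K$ is a convex body (a compact convex set with nonempty interior). The equations, if there are any, have a solution in $\operatorname{int}K$.

A *$\nu$-barrier* for $K$ is a convex $C^3$ function $F$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and satisfies

$$|D^3F[h,h,h]|\le2(D^2F[h,h])^{3/2},\qquad (DF[h])^2\le\nu\, D^2F[h,h]. \tag{2}$$

For a linear objective, path-following methods halve the bound on the optimality gap in $O(\sqrt\nu)$ Newton steps [17]. Given $q(x)=\frac12x^TQx+v^Tx$ with $Q\succeq0$, the *regularized central path* is

$$x(\mu)=\operatorname{argmin}\{f(x)+\mu(q(x)+F(x)):\ Ax=b\},\qquad\mu>0. \tag{3}$$

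The linear term allows the path to pass through any prescribed strictly feasible point.

Castro and Cuesta [7] introduced (3) for a box with its logarithmic barrier, a linear objective, a diagonal $Q$ and $v=0$. They preferred it to proximal regularizations because $q+F$ is again a self-concordant barrier. In [6] they studied existence, uniqueness and convergence to a strictly complementary solution, and observed that the limit need not be the analytic center.

Convergence does not come with self-concordance, and the known proofs use additional structure. It holds for the logarithmic barrier in linear programming [1, 14], and for analytic convex programs under suitable assumptions [15]. It also holds in semidefinite programming, although not always to the analytic center [11]. On the other hand, Gilbert, Gonzaga and Karas [9] found oscillating central paths for $C^\infty$ data. Bolte and Pauwels [5] gave a nonconvergent path for a linear objective and a continuous Legendre function on a square. These examples do not say how much a better self-concordant barrier could achieve. Results covering all barriers or kernels are known for other questions, such as strong polynomiality [2] and Bregman's convergence conditions [18].

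This paper determines how large $\nu$ must be if one barrier is to make all the paths (3) converge up to a given relative error. We measure errors through the slacks. For $x,y\in K$, let $d(x,y)\in[0,\infty]$ be the least $r$ such that

$$e^{-r}\ell(x)\le\ell(y)\le e^r\ell(x)\quad\text{for every affine function }\ell\ge0\text{ on }K. \tag{4}$$

This is the Thompson, or part, metric. Call $F$ *$\varepsilon$-convergent* for a class of objectives if, for every $f$ in the class and all $A,b,q$, any two limit points of (3) as $\mu\to0$ are at distance at most $\varepsilon$.

For each $K\subset\mathbb R^n$, take the infimum of the parameters of its $\varepsilon$-convergent barriers. Denote the supremum over $K$ by $\nu_{\rm cvx}(n,\varepsilon)$ for convex objectives and by $\nu_{\rm lin}(n,\varepsilon)$ for linear ones. For $0<\varepsilon\le1/8$ we prove

$$\frac12\Big(\frac1{6\varepsilon}\Big)^{2n-2}\le\nu_{\rm cvx}(n,\varepsilon)\le n^3\Big(\frac5\varepsilon\Big)^{2n-2}, \tag{5}$$

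$$\frac1{3n}\Big(\frac1{8\varepsilon}\Big)^{n-2}\le\nu_{\rm lin}(n,\varepsilon)\le\nu_{\rm cvx}(n,\varepsilon)\qquad(n\ge3). \tag{6}$$

Thus every body admits barriers with arbitrarily small oscillation, with no regularity assumption, but the worst-case parameter is exponential in the dimension.

All results concern the primal path. The lower bounds use nonzero $q$, and are not claimed for the unregularized path alone. For linear objectives, the exact exponent between $n-2$ and $2n-2$ is left open.

Section 2 constructs the barrier. Section 3 proves the lower bound in (5), and Section 4 proves the one in (6).

## 2. Existence of an $\varepsilon$-convergent barrier

For a symmetric $n\times n$ matrix $E$, let $\sigma_j(E)$ be the $j$th elementary symmetric function of its eigenvalues, with $\sigma_0=1$. We use the following published facts.

* **(B1)** If $F$ is a $\nu$-barrier for $K$, the Dikin ellipsoid $\{x+h:h^T\nabla^2F(x)h\le1\}$ lies in $K$. In particular, $\nabla^2F\succeq(\operatorname{diam}K)^{-2}I$ [16, 17].
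* **(B2)** The function $e^{-F/\nu}$ is concave, and $\nabla F(x)^T(y-x)\le\nu$ for $y\in K$ [16, 17].
* **(B3)** Inequalities (2) are preserved by linear combinations with coefficients at least 1, and the parameters combine with the same coefficients. Minimizing a $\nu$-barrier over some of its variables gives a $\nu$-barrier for the projected body [16].
* **(B4)** Every convex body in $\mathbb R^N$ has a $C^\infty$ $N$-barrier [12].
* **(B5)** On positive definite matrices, $-\ln\sigma_j$ is convex and satisfies (2) with $\nu=j$ [10], and $\sigma_j/\sigma_{j-1}$ is concave [4, 13].

We also use an elementary inequality. If $g$ is positive and concave in the interior of a convex body, $x$ is an interior point and $y$ is any point of the body, then

$$g((1-\alpha)x+\alpha y)\ge(1-\alpha)g(x),\qquad0\le\alpha<1. \tag{7}$$

The first lemma is standard.

**Lemma 1.** *For every $\mu>0$, the point $x(\mu)$ exists and is unique. If $y$ solves (1), then*

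$$f(x(\mu))-f(y)\le\mu\big(\nu+q(y)-q(x(\mu))\big).$$

*In particular, every limit point of the path solves (1).*

*Proof.* The objective of (3) is strictly convex and has compact sublevel sets. Compare its values at $x(\mu)$ and at $(1-\alpha)x(\mu)+\alpha y$, using the convexity of $f$ and $q$ and (7) with $g=e^{-F/\nu}$. Then divide by $\alpha$ and let $\alpha\to0$. $\square$

The new barrier gives much more weight to the long axes of ellipsoids inscribed around $x$ than to their short axes. Let $\mathbb B$ be the Euclidean unit ball and define

$$R_j(x)=\max\{\sigma_j(E):\ E\succeq0,\ x+E\mathbb B\subset K\},\qquad x\in K.$$

The constraints define a compact convex set of pairs $(x,E)$. Hence $-\ln R_j$ is convex and lower semicontinuous on $K$, with values in $(-\infty,\infty]$.

Let $\Phi$ be a face of $K$ of dimension $k\ge1$. An ellipsoid in $K$ with center $x\in\Phi$ lies in $\Phi$. Therefore $R_k(x)$ is proportional to the largest $k$-dimensional volume of an ellipsoid in $\Phi$ centered at $x$. On $\Phi$, it is positive exactly on the relative interior $\operatorname{ri}\Phi$, where $R_1,\dots,R_{k-1}$ are positive too. The next lemma gives a modulus of convexity that is the same for all faces.

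**Lemma 2.** *For $x,y\in\operatorname{ri}\Phi$,*

$$2\ln R_k\Big(\frac{x+y}2\Big)\ge\ln R_k(x)+\ln R_k(y)+\tanh^2\frac{d(x,y)}2 .$$

*Proof.* Choose affine coordinates on the affine hull of $\Phi$ such that $y=h$, $x=-h$, and a largest ellipsoid in $\Phi$ centered at $0$ is the unit ball. Volume ratios are unchanged.

By John's theorem for $\Phi\cap(-\Phi)$ (see [3]), there are unit vectors $a_i$ on its boundary and numbers $c_i>0$ with $\sum_ic_ia_ia_i^T=I$. Changing signs if necessary, we may assume that each $a_i$ is on the boundary of $\Phi$. Then $a_i^Tz\le1$ for all $z\in\Phi$.

If $\pm h+E_\pm\mathbb B\subset\Phi$ with $E_\pm\succ0$, then $a_i^TE_\pm a_i\le1\mp a_i^Th$. Jensen's inequality gives

$$\ln\det E_\pm=\sum_ic_i\,a_i^T(\ln E_\pm)a_i\le\sum_ic_i\ln(1\mp a_i^Th).$$

Adding the two inequalities,

$$\ln\det E_++\ln\det E_-\le\sum_ic_i\ln\big(1-(a_i^Th)^2\big)\le-\|h\|^2 .$$

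Finally, an affine function $\ell$ that is nonnegative on the unit ball satisfies $|\ell(y)-\ell(x)|\le\|h\|(\ell(x)+\ell(y))$. Thus $\tanh(d(x,y)/2)\le\|h\|$. $\square$

We now attach a separate ellipsoid to each of the dimensions $1,\dots,n-1$. The set

$$\hat K=\{(x,E_1,\dots,E_{n-1}):\ E_j\succeq0,\ x+E_j\mathbb B\subset K\text{ for all }j\}$$

is a convex body of dimension $N=(n^3+n)/2$. Let $\Psi$ be an $N$-barrier for it, as in (B4). Put $\Lambda=(5/\varepsilon)^2$ and $W_j=N\Lambda^{n-j}$, and define

$$F(x)=\min_{E_1,\dots,E_{n-1}}\Big\{\Psi(x,E_1,\dots,E_{n-1})-\sum_{j=1}^{n-1}W_j\ln\sigma_j(E_j)\Big\}. \tag{8}$$

**Theorem 1.** *Let $0<\varepsilon\le1$. The function (8) is a barrier for $K$ with parameter at most $n^3(5/\varepsilon)^{2n-2}$.*

*Given any $f,A,b,q$ as in (1) and (3), let $S$ be the optimal set and let $\Phi$ be the smallest face of $K$ containing $S$. There is a point $x^*\in S\cap\operatorname{ri}\Phi$, which depends on $f,A,b$ only through $S$, such that every limit point $\bar x$ of (3) satisfies*

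$$\bar x\in S\cap\operatorname{ri}\Phi,\qquad d(\bar x,x^*)\le\varepsilon/2 .$$

*In particular, $F$ is $\varepsilon$-convergent for all convex objectives.*

*Proof.* By (B3) and (B5), $F$ is a barrier with parameter

$$N+\sum_{j=1}^{n-1}jW_j\le N\Lambda^n\sum_{j\ge1}j\Lambda^{-j}=N\Lambda^{n-1}\Big(\frac\Lambda{\Lambda-1}\Big)^2\le n^3\Lambda^{n-1}.$$

Let $k=\dim\Phi$. By the minimality of $\Phi$, the set $S$ meets $\operatorname{ri}\Phi$. If $k=0$, the result follows from Lemma 1. If $k=n$, let $x^*$ be the unique minimizer of $q+F$ on $S\cap\operatorname{int}K$. Since $f(x(\mu))\ge f(x^*)$, we have $(q+F)(x(\mu))\le(q+F)(x^*)$, and so $x(\mu)\to x^*$.

Assume now $1\le k\le n-1$. Add $q$ to the function minimized in (8), and write the result as $\mathcal H+\mathcal T$, where

$$\mathcal H=q(x)-\sum_{j=1}^{n-1}W_j\ln\sigma_{\min(j,k)}(E_j),\qquad
\mathcal T=\Psi-\sum_{j=k+1}^{n-1}W_j\sum_{i=k+1}^{j}\ln\frac{\sigma_i(E_j)}{\sigma_{i-1}(E_j)} .$$

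Minimizing $\mathcal H$ over the matrices gives the convex lower semicontinuous function

$$H(x)=q(x)-\sum_{j=1}^{n-1}W_j\ln R_{\min(j,k)}(x).$$

On $S$, it is finite exactly on $S\cap\operatorname{ri}\Phi$. Let $x^*$ be its minimizer on $S$, which is unique by Lemma 2. Let $\omega^*\in\hat K$ be a point above $x^*$ with $\mathcal H(\omega^*)=H(x^*)$.

The point $x(\mu)$ is the projection of the minimizer $\omega$ of $f/\mu+\mathcal H+\mathcal T$ subject to $Ax=b$. Move from $\omega$ to $(1-\alpha)\omega+\alpha\omega^*$. The value of $f$ does not increase, and $\mathcal H$ increases by at most $\alpha(H(x^*)-\mathcal H(\omega))$. By (7), (B2) and (B5), $\mathcal T$ increases by at most $-T\ln(1-\alpha)$, where

$$T=N+\sum_{j=k+1}^{n-1}(j-k)W_j\le W_k\sum_{i\ge1}i\Lambda^{-i}=\frac{W_k\Lambda}{(\Lambda-1)^2}.$$

The total change is nonnegative. Letting $\alpha\to0$ gives

$$H(x(\mu))\le\mathcal H(\omega)\le H(x^*)+T.$$

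By Lemma 1 and lower semicontinuity, every limit point satisfies $\bar x\in S$ and $H(\bar x)\le H(x^*)+T$. Hence $\bar x\in\operatorname{ri}\Phi$. Apply Lemma 2 to the term $j=k$ of $H$, and convexity to the other terms:

$$2H(x^*)\le2H\Big(\frac{\bar x+x^*}2\Big)\le2H(x^*)+T-W_k\tanh^2\frac{d(\bar x,x^*)}2 .$$

Consequently

$$\tanh\frac{d(\bar x,x^*)}2\le\frac{\sqrt\Lambda}{\Lambda-1}\le\frac{5\varepsilon}{24}\le\tanh\frac\varepsilon4,$$

which proves the bound. $\square$

The inclusion $\bar x\in\operatorname{ri}\Phi$ means that a slack vanishes at $\bar x$ only if it vanishes on the whole optimal set. This is the primal part of the strict complementarity property in [6].

As an illustration, take $K=[0,1]^2$ and $q=0$. On the lower edge, $R_1(x)=\min(x_1,1-x_1)$. Hence $x^*=(1/2,0)$ for every convex objective whose optimal set is that edge, however irregular the objective is near it.

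## 3. Optimality of the exponent for box constraints

We first show how a smooth objective can steer the path. The idea of alternating the behaviour of the objective at successive scales comes from [9].

**Lemma 3.** *Let $F$ be a barrier for $K$, let $P=q+F$, and let $y^0,y^1\in K$. Suppose that both points are in the closure of*

$$Z=\{x\in\operatorname{int}K:\ \nabla P(x)^T(y^0-x)>0,\ \nabla P(x)^T(y^1-x)>0\}.$$

*Then there is a convex $C^\infty$ objective for which both are limit points of (3), with no equality constraints.*

*Proof.* Let $\chi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$. We choose points $x^k\in Z$ and affine functions $\ell_k$ inductively.

Take $x^k$ within $1/k$ of $y^0$ for even $k$, and of $y^1$ for odd $k$. Take it close enough that $\ell_i(x^k)<0$ for all $i<k$. Then put

$$\ell_k(y)=\eta_k-\nabla P(x^k)^T(y-x^k),$$

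with $\eta_k>0$ so small that $\ell_k(y^0)<0$ and $\ell_k(y^1)<0$. These two inequalities allow the induction to continue.

For positive numbers $\alpha_i$, let $f_k=\sum_{i\le k}\alpha_i\chi(\ell_i)$ and $\mu_k=\alpha_k\chi'(\eta_k)$. Then $\nabla f_k(x^k)=-\mu_k\nabla P(x^k)$, so $x^k$ minimizes $f_k/\mu_k+P$. Choose each $\alpha_k$ in turn so small that:

* $\mu_k\le1/k$;
* the $C^k$ norm of $\alpha_k\chi(\ell_k)$ on $k\mathbb B$ is at most $2^{-k}$;
* $\alpha_k\chi(\ell_k)\le2^{-k}\mu_i$ on $K$ for all $i<k$.

Then $f=\lim f_k$ is convex and $C^\infty$, and $0\le f-f_k\le2^{-k}\mu_k$ on $K$. Hence $x(\mu_k)$ minimizes $f_k/\mu_k+P$ up to an error $2^{-k}$. The strong convexity in (B1) gives $\|x(\mu_k)-x^k\|\to0$. $\square$

The following theorem shows that the ratio of order $\varepsilon^{-2}$ between consecutive weights in (8) is necessary. It uses only the diagonal regularizations of [6].

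**Theorem 2.** *Let $F$ be a $\nu$-barrier for $[0,1]^n$ and let $0<\varepsilon\le1/6$. Suppose that, for every convex $C^\infty$ objective and every $q=\frac12x^TQx$ with $Q\succeq0$ diagonal, any two limit points of (3) without equality constraints are at distance at most $\varepsilon$. Then*

$$\nu\ge\tfrac12(6\varepsilon)^{-(2n-2)}.$$

*Proof.* Put $m_j(x)=-x_j\partial_jF(x)$ and $\delta=1/(4\nu+4)$. By (B2), $m_j\le\nu$, and $\partial_jF\le2\nu$ where $x_j=1/2$. By (B1), $\partial_{jj}F\ge x_j^{-2}$. Integrating from $x_j$ to $1/2$ gives $m_j(x)\ge1-(2\nu+2)x_j$ for $x_j\le1/2$. Thus

$$\tfrac12\le m_j(x)\le\nu\qquad\text{whenever }x_j\le\delta. \tag{9}$$

We let the last coordinates tend to zero one after another. Fix an ultrafilter on $(0,\delta/3]$ that converges to $0$. For a bounded function of $z=(x_{j+1},\dots,x_n)$, let $\operatorname{Lim}_z$ be the iterated limit along this ultrafilter, taken first in $x_n$ and last in $x_{j+1}$. Any finite number of such limits can be realized along one sequence $z\to0$. Define

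$$M_j=\inf\{\operatorname{Lim}_z m_j(p,z):\ p\in(0,1)^j,\ p_j\le\delta/3\},$$

with no limit taken when $j=n$. By (9), $M_1\le\nu$ and $M_n\ge1/2$. The order of the limits gives

$$\operatorname{Lim}_z m_{j+1}(p,z)\ge M_{j+1}\qquad\text{for all }p\in(0,1)^j. \tag{10}$$

It suffices to prove $M_{j+1}\le36\varepsilon^2M_j$ for $j<n$.

Fix $p$ with $p_j\le\delta/3$, and let $M=\operatorname{Lim}_z m_j(p,z)$. Put $J=\lfloor1/(2\varepsilon)\rfloor$. For $i=0,\dots,J$, let $p^i$ be $p$ with its last coordinate replaced by $s_i=p_je^{2i\varepsilon}\le\delta$. Let $g_i=-\operatorname{Lim}_z\partial_jF(p^i,z)$. Convexity and (9) give

$$M/s_0=g_0\ge g_1\ge\dots\ge g_J>0.$$

Hence some $i<J$ satisfies $g_i-g_{i+1}\le g_0/J\le3\varepsilon g_0$. For this $i$, take

$$q(x)=\frac{g_i}{2s_i}x_j^2,\qquad y^0=(p^i,0),\qquad y^1=(p^{i+1},0).$$

Let $P=q+F$. If $x$ is $(p^i,z)$ or $(p^{i+1},z)$, and $y$ is $y^0$ or $y^1$, then

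$$\nabla P(x)^T(y-x)=\sum_{l>j}m_l(x)+\Big(\frac{g_i}{s_i}x_j+\partial_jF(x)\Big)(y_j-x_j). \tag{11}$$

By (9) and (10), the limit of the sum is at least $M_{j+1}$. The last term has limit zero except when $x=(p^{i+1},z)$ and $y=y^0$. In that case its limit is

$$-(e^{2\varepsilon}g_i-g_{i+1})(s_{i+1}-s_i)\ge-(6\varepsilon g_0)(6\varepsilon s_0)=-36\varepsilon^2M .$$

If $M_{j+1}>36\varepsilon^2M$, all four expressions (11) are positive along a sequence $z\to0$. Lemma 3 then makes $y^0$ and $y^1$ limit points of one path. This is impossible, since $d(y^0,y^1)\ge2\varepsilon$. Therefore $M_{j+1}\le36\varepsilon^2M$, and taking the infimum over $p$ finishes the proof. $\square$

Theorems 1 and 2 prove (5).

## 4. A lower bound for linear objectives

In Section 3 the oscillation comes from a nonlinear objective, which the barrier does not see. With a linear objective all the nonlinearity is in $K$, and the barrier can be adapted to it. We now construct a body on which no such adaptation avoids an exponential parameter. Its support function has a ridge that contains a dense family of lower-dimensional ridges, each of which contains another such family, and so on.

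Let $n\ge3$ and $m=n-1$. A *word* is a sequence $w=(i_1,\dots,i_j)$ of positive integers with $i_1=1$ and length $|w|=j\le m$. We write $w|l$ for its prefix of length $l$, and $wi$ for the word obtained by appending $i$. Given offsets $r_w$, define for $\theta\in\mathbb R^m$

$$z_w(\theta)=\theta_{|w|}-r_w+\sum_{i\ge1}2^{-i}z_{wi}(\theta)^+,\qquad h(\theta)=z_{(1)}(\theta)^+. \tag{12}$$

Here $a^+=\max(a,0)$, and the sum is omitted when $|w|=m$. We will have $|r_{wi}|\le Ci$ for a constant $C$, so the series converge. Each $z_w$ is convex and 1-Lipschitz in the $\ell_1$ norm. The function $z_w-\theta_{|w|}$ depends only on the coordinates after $|w|$.

The *ridge* of $w$ is

$$\Sigma_w=\{\theta:\ z_{w|l}(\theta)=0,\ l=1,\dots,|w|\}.$$

On it, the coordinates after $|w|$ are free and the others are Lipschitz functions of them. A point of $\Sigma_w$ is *regular* if $z_{w'}\ne0$ there for every word $w'$ that is not a prefix of $w$.

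**Lemma 4.** *The offsets can be chosen, with $|r_{wi}|\le Ci$, so that for every word $w$:*

1. *if $|w|<m$, then $\bigcup_i\Sigma_{wi}$ is dense in $\Sigma_w$;*
2. *the nonregular points of $\Sigma_w$ form a countable union of nowhere dense subsets of $\Sigma_w$.*

*Proof.* Fix a dense sequence $(\pi^i)$ in $\mathbb R^m$ with $\|\pi^i\|_1\le i$. We choose the offsets by decreasing length, and one at a time within each length. The function $\tilde z_w=z_w+r_w$ depends only on the offsets of longer words. If $i$ is the last letter of $w$, we choose $r_w$ within $1/i$ of $\tilde z_w(\pi^i)$. The bound on the offsets follows by induction on decreasing length.

With this choice, the coordinates $|w|+1,\dots,m$ of some point of $\Sigma_{wi}$ are within $1/i$ of those of $\pi^i$. This proves property 1.

For property 2, let $w'$ be a word of length $l$ that is not a prefix of $w$. If $l>|w|$, then $z_{w'}$ is strictly increasing in a free coordinate of $\Sigma_w$, and its zero set is nowhere dense. If $l\le|w|$, put $u=w|l$. On $\Sigma_w$,

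$$z_{w'}=(\tilde z_{w'}-\tilde z_u)-(r_{w'}-r_u).$$

The first bracket involves only the coordinates after $l$. It is therefore a continuous function of the free coordinates of $\Sigma_w$, determined by offsets of length greater than $l$. At most countably many of its level sets have interior points.

There are countably many words $w$, so each pair $u\ne w'$ of the same length excludes only countably many values of $r_{w'}-r_u$. We avoid these values when choosing the later of the two offsets. $\square$

Fix such offsets. Let $Y$ be the set of families $(y_w)$ with $0\le y_{(1)}\le1$ and $0\le y_{wi}\le2^{-i}y_w$. Choose $\bar\tau>\max_Y\sum_wr_wy_w$ and define

$$K_n=\Big\{(x,\tau)\in\mathbb R^m\times\mathbb R:\ x_l=\sum_{|w|=l}y_w\ \ (1\le l\le m),\ \ \sum_wr_wy_w\le\tau\le\bar\tau\ \text{ for some }y\in Y\Big\}. \tag{13}$$

The series converge uniformly on $Y$, so $K_n$ is compact and convex. Its projection on $x$ is the simplex $1\ge x_1\ge\dots\ge x_m\ge0$, and it has nonempty interior.

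Maximizing over the $y_w$ by decreasing length shows that $h(\theta)=\max_{K_n}(\theta^Tx-\tau)$. Hence the optimal face of the objective

$$f_\theta(x,\tau)=\tau-\theta^Tx$$

projects onto $\partial h(\theta)$.

Let $\theta$ be a regular point of $\Sigma_w$, where $w=(i_1,\dots,i_j)$. The convex functions

$$\zeta_l=z_{w|l}-2^{-i_{l+1}}z_{w|(l+1)}^+\quad(l<j),\qquad\zeta_j=z_w$$

are differentiable at $\theta$, because none of the positive parts remaining in them is evaluated at zero. The gradient $a_l=\nabla\zeta_l(\theta)$ has entry 1 in position $l$ and zeros before it. By (12),

$$\partial h(\theta)=\Big\{\sum_{l=1}^j\lambda_la_l:\ 0\le\lambda_1\le1,\ \ 0\le\lambda_l\le2^{-i_l}\lambda_{l-1}\ \ (l\ge2)\Big\}. \tag{14}$$

Let $p_w(\theta)$ be the unique vector orthogonal to $a_1,\dots,a_{j-1}$ that has entry 1 in position $j$ and zeros after it. Then $p_w(\theta)^Tx=\lambda_j\ge0$ on (14). The next lemma describes how $\Sigma_w$ bends along $\Sigma_{wi}$.

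**Lemma 5.** *Let $\theta$ be a regular point of $\Sigma_w$, with $|w|<m$. To each regular point $\theta'$ of each $\Sigma_{wi}$ one can associate a vector $p'$ such that, with $\xi=2^ip_{wi}(\theta')$:*

1. *$p'\to p_w(\theta)$ as $\theta'\to\theta$, with $i$ allowed to vary;*
2. *$0\le\xi^Tx\le p'^Tx$ on $\partial h(\theta')$;*
3. *for every $\eta\in\mathbb R$ there are points $\theta(t)\in\Sigma_w$ with $t(\theta(t)-\theta')\to\eta\xi-\eta^+p'$ as $t\to\infty$.*

*Proof.* Let $j=|w|$. Let $\zeta'_l$ and $a'_l$ be the functions and gradients defined above for the word $wi$ at $\theta'$. Take $p'$ orthogonal to $a'_1,\dots,a'_{j-1}$, with entry 1 in position $j$ and zeros after it.

For $l<j$ we have $\zeta'_l=\zeta_l$. This function is convex and differentiable at $\theta$, so $a'_l\to a_l$, which gives property 1. In formula (14) for $\theta'$ we have $p'^Tx=\lambda_j$ and $\xi^Tx=2^i\lambda_{j+1}$, which gives property 2.

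For property 3, increase coordinate $j+1$ of $\theta'$ by $2^i\eta/t$, keep the later coordinates, and let $\theta(t)$ be the corresponding point of $\Sigma_w$. Then $z_{wi}(\theta(t))=2^i\eta/t$. The equations of $\Sigma_w$ give

$$\zeta'_l(\theta(t))=0\quad(l<j),\qquad\zeta'_j(\theta(t))=-\eta^+/t.$$

The vectors $t(\theta(t)-\theta')$ are bounded. Any limit point $g$ has entry $2^i\eta$ in position $j+1$ and zeros after it. It also satisfies $a_l'^Tg=0$ for $l<j$ and $a_j'^Tg=-\eta^+$. The only solution of this triangular system is $g=\eta\xi-\eta^+p'$. $\square$

Now let $F$ be a $\nu$-barrier for $K_n$, and make the following assumption.

> **(A)** For all $\theta,v\in\mathbb R^m$, any two limit points of (3) with objective $f_\theta$, regularization $q=-v^Tx$ and no equality constraints are at distance at most $\varepsilon$.

We describe these paths by the conjugate functions

$$G_t(p)=\max_{x,\tau}\{p^Tx-t\tau-F(x,\tau)\},\qquad\Gamma_{t,\theta}(v)=G_t(t\theta+v)-G_t(t\theta).$$

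The gradient $\nabla\Gamma_{t,\theta}(v)$ is the $x$-part of the path in (A) at $\mu=1/t$. The Hessian is the $x$-block of $(\nabla^2F)^{-1}$ at that point, and is uniformly bounded by (B1). These functions therefore form a relatively compact subset of $C^1(\mathbb R^m)$, for the locally uniform convergence of functions and gradients.

Let $\mathcal L(\theta)$ be the set of limit points of $\Gamma_{t,\theta}$ as $t\to\infty$. Its elements are convex, and by Lemma 1 their gradients lie in $\partial h(\theta)$.

Call a regular point $\theta$ of $\Sigma_w$ *generic* if $\mathcal L(\theta)$ contains every limit of a sequence $\Gamma_{t_k,\theta^k}$ with $t_k\to\infty$, $\theta^k\in\Sigma_w$ and $\theta^k\to\theta$.

**Lemma 6.** *Generic points are dense in every $\Sigma_w$. Moreover, let $\Gamma,\tilde\Gamma\in\mathcal L(\theta)$ and $v\in\mathbb R^m$, and let $p^Tx\ge0$ on $\partial h(\theta)$. Under (A):*

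1. *$p^T\nabla\tilde\Gamma(v)\le e^\varepsilon p^T\nabla\Gamma(v)$;*
2. *$v^T(x-\nabla\Gamma(v))\le\nu$ for all $x\in\partial h(\theta)$;*
3. *for $\phi(s)=\Gamma(v+sp)$, the function $\phi'e^{-\phi}$ is nonincreasing.*

*Proof.* Density follows from the category argument used for cluster sets in [8]. For $O$ in a countable base of $C^1(\mathbb R^m)$ and a positive integer $T$, the set

$$U_{O,T}=\{\theta\in\Sigma_w:\ \Gamma_{t,\theta}\in O\text{ for some }t>T\}$$

is open in $\Sigma_w$, so its boundary is nowhere dense. By Baire's theorem and Lemma 4, the regular points outside all these boundaries are dense. Let $\theta$ be such a point, and let $\Gamma$ be a limit as in the definition of generic points. For every $O\ni\Gamma$ and every $T$, the point $\theta$ is in the closure of $U_{O,T}$, and hence in $U_{O,T}$. Thus $\Gamma\in\mathcal L(\theta)$.

For property 1, the two gradients are the $x$-parts of limit points $X,\tilde X$ of the same path. By (A) and (4), every affine function that is nonnegative on $K_n$ is nonnegative at

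$$X'=\frac{X-e^{-\varepsilon}\tilde X}{1-e^{-\varepsilon}}.$$

Hence $X'\in K_n$. Since $X$ is optimal and is a strict convex combination of $X'$ and $\tilde X$, the point $X'$ is optimal too. The inequality $p^Tx\ge0$ at $X'$ is property 1.

For property 2, the gradient of $F$ on the path is $(t\theta+v,-t)$. Apply (B2) with an optimal point, drop the nonnegative term containing $t$, and pass to the limit.

For property 3, let $\phi_t(s)=\Gamma_{t,\theta}(v+sp)$, with $s$ in a compact interval. The Dikin ellipsoid at the corresponding path point is symmetric and lies in $K_n$. The optimality gap on it is therefore at most twice the gap at its center, and tends to zero uniformly in $s$ by Lemma 1. The minimum of $p^Tx$ on this ellipsoid is $\phi_t'-(\phi_t'')^{1/2}$, so this quantity is at least $-o(1)$. Thus $\phi_t''\le(\phi_t')^2+o(1)$, which gives $(\phi_t'e^{-\phi_t})'\le o(1)$. Integrate and pass to the limit. $\square$

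For $\rho,L>0$, say that a convex $C^1$ function $\phi$ on $\mathbb R$ has a *$(\rho,L)$-turn* on $[s_0,s_1]$ if

$$\phi'(s_1)>0,\qquad\phi'(s_0)\le\rho\,\phi'(s_1),\qquad\phi(s_1)-\phi(s_0)\le L.$$

For the functions in Lemma 6(3), such a turn forces

$$\phi'>0\text{ on }[s_0,s_1],\qquad L\ge\ln(1/\rho). \tag{15}$$

The key step is that each bend of a ridge converts a turn into another one with much smaller $L$.

**Lemma 7.** *Let $\phi$ have a $(\rho,L)$-turn on $[s_0,s_1]$, with $\rho\le1/8$, and let $0<\delta\le1/4$. Let $\Omega(s,\eta)$ be a convex $C^1$ function on $\mathbb R^2$ such that $0\le\partial_\eta\Omega\le\partial_s\Omega$ and*

$$|\partial_s\Omega(s-\eta^+,\eta)-\phi'(s)|\le\delta\phi'(s)\qquad(s_0\le s\le s_1,\ \eta\in\mathbb R). \tag{16}$$

*Then $\Omega(s_1,\cdot)$ has a $(16\rho,6\delta L)$-turn.*

*Proof.* Put $\beta=\phi'(s_1)$ and $J=2\delta L$. Integrating (16) shows that

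$$\Omega(s_1-\eta^+,\eta)-\Omega(s_0-\eta^+,\eta)\ge\Omega(s_1,0)-\Omega(s_0,0)-J.$$

At $(s_0,0)$ we have $0\le\partial_\eta\Omega\le\partial_s\Omega\le2\rho\beta$. Convexity then gives

$$\Omega(s_0-\eta^+,\eta)\ge\Omega(s_0,0)-2\rho\beta|\eta|.$$

Convexity and (16) at $s=s_1$ give

$$\Omega(s_1,\eta)\ge\Omega(s_1-\eta^+,\eta)+(1-\delta)\beta\eta^+.$$

Add these three inequalities. The function $\psi(\eta)=\Omega(s_1,\eta)-\Omega(s_1,0)$ then satisfies

$$\psi(\eta)\ge(1-\delta)\beta\eta^+-2\rho\beta|\eta|-J.$$

At $\eta_0=-J/(2\rho\beta)$ we obtain $\psi(\eta_0)\ge-2J$. By convexity, $\psi'(\eta_0)\le2J/|\eta_0|=4\rho\beta$.

For $\eta>0$ we have $\psi(\eta)\ge\beta\eta/2-J$. Hence $\psi(\eta_1)=J$ for some $\eta_1\in(0,4J/\beta]$, and $\psi'(\eta_1)\ge J/\eta_1\ge\beta/4$. The required turn is on $[\eta_0,\eta_1]$. $\square$

It remains to apply this step once at each level of ridges.

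**Theorem 3.** *Let $n\ge3$ and $0<\varepsilon\le1/8$. Every $\nu$-barrier for $K_n$ that satisfies (A) has*

$$\nu\ge\frac1{3n}(8\varepsilon)^{-(n-2)}.$$

*In particular, this holds for every barrier for $K_n$ that is $\varepsilon$-convergent for linear objectives.*

*Proof.* Put

$$\rho_j=\tfrac14\,16^{\,j-m},\qquad L_j=3n\nu(8\varepsilon)^{j-1}.$$

We prove the following claim by induction on $j=1,\dots,m$. There are a word $w$ of length $j$, a generic point $\theta\in\Sigma_w$, a function $\Gamma\in\mathcal L(\theta)$ and a vector $v$ such that

$$\phi(s)=\Gamma(v+s\,p_w(\theta))$$

has a $(\rho_j,L_j)$-turn.

For $j=1$, take $v=0$, any generic $\theta\in\Sigma_{(1)}$ and any $\Gamma\in\mathcal L(\theta)$. Here $p_w(\theta)^Tx=x_1$, which ranges over $[0,1]$ on $\partial h(\theta)$. Thus $0\le\phi'\le1$. Lemma 6(2) gives $\phi'(2\nu)\ge1/2$, and $\phi'(s)\le\nu/|s|$ for $s<0$. The two conditions on the slopes therefore hold on $[-2\nu/\rho_1,2\nu]$. The increase of $\phi$ on this interval is at most

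$$\nu\big(3+\ln(2/\rho_1)\big)=\nu\big(3+\ln8+(n-2)\ln16\big)\le3n\nu .$$

Suppose the claim holds for some $j<m$, with a turn on $[s_0,s_1]$. Let $\delta=4\varepsilon/3$, so that $e^\varepsilon-1<\delta\le1/4$. There are an open neighborhood $U$ of $\theta$ in $\Sigma_w$, a neighborhood $V$ of $p_w(\theta)$ and a number $T$ such that

$$|p^T\nabla\Gamma_{t,\tilde\theta}(v+sp)-\phi'(s)|\le\delta\phi'(s) \tag{17}$$

for all $\tilde\theta\in U$, $p\in V$, $t>T$ and $s\in[s_0,s_1]$. Indeed, otherwise compactness and the genericity of $\theta$ would give $\tilde\Gamma\in\mathcal L(\theta)$ and $s\in[s_0,s_1]$ with

$$|p_w(\theta)^T\nabla\tilde\Gamma(v+sp_w(\theta))-\phi'(s)|\ge\delta\phi'(s).$$

Since $\phi'(s)>0$ by (15), this would contradict Lemma 6(1).

By Lemmas 4, 5(1) and 6, some $\Sigma_{wi}$ has a generic point $\theta'\in U$ whose associated vector $p'$ lies in $V$. Take $\Gamma'=\lim_k\Gamma_{t_k,\theta'}\in\mathcal L(\theta')$ and, with $\xi$ as in Lemma 5, define

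$$\Omega(s,\eta)=\Gamma'(v+sp'+\eta\xi).$$

Lemma 5(2) gives $0\le\partial_\eta\Omega\le\partial_s\Omega$.

Fix $\eta$, and let $\theta(t)$ be given by Lemma 5(3). Then $\theta(t_k)\in U$ for large $k$, and

$$\nabla\Gamma_{t_k,\theta(t_k)}(v+sp')=\nabla\Gamma_{t_k,\theta'}\big(v+sp'+t_k(\theta(t_k)-\theta')\big)\longrightarrow\nabla\Gamma'\big(v+(s-\eta^+)p'+\eta\xi\big).$$

Thus (17) implies (16). Since $\rho_j\le1/64$, Lemma 7 shows that $\eta\mapsto\Gamma'(v+s_1p'+\eta\xi)$ has a $(\rho_{j+1},L_{j+1})$-turn. The vector $\xi$ is a positive multiple of $p_{wi}(\theta')$, and rescaling the variable preserves turns. This completes the induction.

For $j=m$, inequality (15) gives $3n\nu(8\varepsilon)^{n-2}=L_m\ge\ln4>1$. $\square$

This proves (6). Since the body $K_n$ does not depend on $\varepsilon$, Theorem 3 also bounds from below the oscillation that remains for any given parameter. For instance, a barrier for $K_n$ with $\nu<2^{n-2}/(3n)$ has a path, with linear objective and linear $q$, whose limit set has diameter greater than $1/16$.

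Finally, linear and convex objectives require parameters of the same order on a logarithmic scale.

**Corollary 1.** *For $n\ge3$ and $0<\varepsilon\le10^{-4}$,*

$$\frac{n-2}2\,\ln\frac1\varepsilon\ \le\ \ln\nu_{\rm lin}(n,\varepsilon)\ \le\ \ln\nu_{\rm cvx}(n,\varepsilon)\ \le\ 3n\ln\frac1\varepsilon .$$

*Proof.* Since $3n\le9^{n-2}$, (6) gives $\nu_{\rm lin}\ge(72\varepsilon)^{-(n-2)}\ge\varepsilon^{-(n-2)/2}$. Since $n^3\le8^{n-1}$, (5) gives $\nu_{\rm cvx}\le(200/\varepsilon^2)^{n-1}\le\varepsilon^{-3n}$. $\square$
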